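# Exact Criteria for Parrondo's Paradox in Bandit Problems with Independent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player switches among finitely many independent arms. We determine exactly when some strategy sends the total reward to $+\infty$, with no moment or regularity assumption on the reward laws. The criterion is a multi-armed form of Erickson's test. When it fails, every strategy suffers unbounded losses almost surely. Again for arbitrary laws, we determine when a nonrandom order of play is ahead with probability tending to one. For fair arms with square-integrable gains, we give explicit integral tests for winning almost surely, with and without feedback. The three criteria are distinct: in particular, there are two fair arms that can be beaten with feedback but by no fixed order of play. We also show that no single rule wins on every pair of fair arms that can be beaten.

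## 1. Introduction

In a bandit problem, a player pulls one of $K$ arms in each round and collects a reward drawn from the law of that arm [15]. Parrondo's paradox [8] is the possibility that arms which do not win separately can be combined into a winning strategy. It is known to occur for Markovian slot machines [6]. Chen, Feng and Zhang [2] asked for conditions that exclude it. They showed that, for independent arms with finite variances, no strategy has a long-run average reward above the largest mean.

The total reward is more delicate than its average. A single arm with mean zero never wins, because its random walk is recurrent [3]. Yet Durrett, Kesten and Lawler [4] showed that one can make money by switching between fair games of infinite variance. Independence alone therefore does not exclude the paradox, and three questions arise.

**(a) Winning with feedback.** For which reward laws does some strategy send the total reward to $+\infty$ almost surely?

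**(b) Winning in probability.** For which laws is some fixed order of play ahead with probability tending to one?

**(c) Winning without feedback.** When does a fixed order win almost surely? Does it help to observe the rewards?

For one arm the answers are classical. Erickson [5] found the integral test for drifting to $+\infty$, and Kesten and Maller [11] found the criterion for divergence in probability. For two arms the closest result is due to Kesten and Lawler [10]. If the arms have mean zero and finite moments of orders $q_1,q_2\in(1,2)$ with $q_1+q_2>3$, then no fixed order is ahead with probability tending to one. Related work treats recurrence and transience for particular switching rules or for power tails [7, 12, 14, 16]. We know of no earlier necessary and sufficient condition for (a), (b) or (c) when $K\ge2$.

Our first result answers (a) for any number of arms with arbitrary laws. The levels of fortune must be shared out among the arms, and each arm must pass a test of Erickson's type on its own share. The proof reads the test off the occupation times of any strategy that can avoid ruin. In the other direction it builds an explicit strategy.

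Our second result answers (b), also for arbitrary laws. The theorem of Kesten and Lawler follows from it in a few lines.

Our third result concerns fair arms whose gains are square integrable. This covers a casino or an insurer, whose income per round is bounded while its payouts need not be. In this class we reduce (a) to a single integral and answer (c) by a second one. Question (c) for arms with heavier gains is left open.

Section 2 gives the model and a basic lemma. Section 3 states the three criteria, and Section 4 applies them. The proofs are in Section 5.

## 2. Basic Settings

Let $W^1,\dots,W^K$ be nonconstant real random variables, the rewards of the arms. Let $\{W^i_n\}$ be independent, with $W^i_n$ distributed as $W^i$. A *strategy* is a sequence $\theta=(\vartheta_n)$ with values in $\{1,\dots,K\}$ such that $\vartheta_n$ is a measurable function of $Z_1,\dots,Z_{n-1}$, where
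$$Z_n=W_n^{\vartheta_n},\qquad S_n=S_n^\theta=Z_1+\dots+Z_n .$$
A *schedule* is a nonrandom strategy. A strategy *wins* if $S_n\to+\infty$ almost surely. An arm is *fair* if its mean exists and is zero.

Write $L^i=\max(-W^i,0)$ for the loss from arm $i$. For $x>0$ and $\lambda\ge0$, set
$$G_i(x)=P(L^i>x),\qquad \kappa_i(x,\lambda)=E\big[1-e^{-\lambda W^i};\,W^i\ge-x\big],\qquad U_i(x)=\kappa_i(x,1/x).$$
These are finite for every law. The number $U_i(x)$ is the exponential utility of one pull at scale $x$, with losses above $x$ ignored. When it is positive, about $1/U_i(x)$ pulls produce a gain of order $x$. The risk of a large loss during these pulls is measured by
$$\varepsilon_i(x)=\begin{cases}G_i(x)/U_i(x),&U_i(x)>0,\\ \infty,&\text{otherwise,}\end{cases}\qquad \varepsilon(x)=\min\{1,\varepsilon_1(x),\dots,\varepsilon_K(x)\}.$$
Finally,
$$R_i(x)=\sup\{\lambda\ge0:\kappa_i(x,\lambda)\ge0\}$$
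is the adjustment coefficient of ruin theory [1] for the truncated arm.

The following lemma is used throughout. Part (2) is an instance of Pratt's comparison of risk aversions [13], and part (3) is a form of Lundberg's inequality.

**Lemma 2.1.**

**(1)** *The function $\kappa_i(x,\cdot)$ is continuous and concave, and vanishes at $0$. For $x\le y$,*
$$\kappa_i(x,1/y)-2G_i(x)\le U_i(y)\le\kappa_i(x,1/y).$$

**(2)** *If $x,b>0$ and $u\ge x+2b$, then*
$$E\Big[\frac1u-\frac1{u+W^i};\,W^i\ge-x\Big]\ge\frac b{u^2}\,\kappa_i(x,1/b).$$

**(3)** *Let $\Sigma_m=W^i_1+\dots+W^i_m$. If $\lambda>0$ and $\kappa_i(x,\lambda)\ge\lambda d$, then for $s>0$,*
$$P(\Sigma_m\le md-s\text{ for some }m\le n)\le e^{-\lambda s}+nG_i(x).$$

## 3. Main Results

### 3.1. The strong criterion

**Theorem 3.1.** *For arbitrary arms, the following are equivalent.*

**(1)** *Some strategy satisfies $P(\inf_nS_n>-\infty)>0$.*

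**(2)** *Some strategy wins.*

**(3)** *There are nondecreasing functions $N_1,\dots,N_K:[0,\infty)\to[0,\infty)$ such that*
$$E\big[N_i(L^i)\big]<\infty\ \text{ for every } i,\qquad \max_i N_i(x)U_i(x)\ge1\ \text{ for all large } x. \tag{3.1}$$

Thus either some strategy wins, or every strategy has $\liminf S_n=-\infty$ almost surely.

**Remark 3.1.** One may read $N_i(x)$ as a budget for the pulls of arm $i$ made before the fortune reaches $x$. The second condition in (3.1) says that the budgets suffice to pass every level. The first says that their total risk is finite.

For $K=1$, condition (3.1) requires $U_1>0$ eventually and a nondecreasing majorant of $1/U_1$ that is integrable against the law of the loss. Erickson's test has the same shape, with $x/E[\min((W^1)^+,x)]$ in place of $1/U_1(x)$.

**Remark 3.2.** The winning strategy keeps an account that starts from a large value. When the account stands at $3x$, it pulls an arm with $N_i(x)U_i(x)\ge1$. It resets the account after a loss above $x$, or when the account runs low. Almost surely there are only finitely many resets.

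### 3.2. The weak criterion

**Theorem 3.2.** *For arbitrary arms, the following are equivalent.*

**(1)** *Some schedule satisfies $P(S_n\ge0)\to1$.*

**(2)** *Some schedule satisfies $S_n\to+\infty$ in probability.*

**(3)** *$\varepsilon(x)\to0$ as $x\to\infty$.*

### 3.3. Integral tests with and without feedback

For the third result we assume that
$$E[W^i]=0\quad\text{and}\quad E\big[\max(W^i,0)^2\big]<\infty,\qquad i=1,\dots,K. \tag{3.2}$$
Nothing further is assumed about the losses.

**Theorem 3.3.** *Assume (3.2).*

**(1)** *Some strategy wins if and only if*
$$\int_1^\infty\varepsilon(x)\,\frac{dx}x<\infty. \tag{3.3}$$

**(2)** *Some schedule wins if and only if, for some constant $C>0$,*
$$\int_1^\infty 1\wedge\min_i\Big\{\varepsilon_i(x)+e^{-CxR_i(x)}\Big\}\,\frac{dx}x<\infty. \tag{3.4}$$
*If (3.4) fails for every $C$, then every schedule has $\liminf S_n=-\infty$ almost surely.*

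**Remark 3.3.** The extra term in (3.4) is the risk of being ruined by many small losses. A player who watches the fortune can avoid it by returning to an arm suited to the lower level. A schedule cannot.

## 4. Applications

### 4.1. Parrondo's paradox and the value of feedback

Let $M_1\ge2$ and $M_{k+1}\ge4M_k$, and put $\rho_k=M_{k-1}/M_k$. Define two fair arms by
$$P(W^i=-M_k)=\frac{2^{-k}}{M_k}\quad(k\equiv i \bmod 2),\qquad P(W^i=1)=\sum_{k\ge1,\ k\equiv i \bmod 2}2^{-k},$$
with the remaining mass at $0$. Winning combinations of fair games go back to [4]. For this family our criteria give the exact thresholds.

**Corollary 4.1.** *For these two arms:*

**(1)** *some schedule has $S_n\to+\infty$ in probability if and only if $\rho_k\to0$;*

**(2)** *some strategy wins if and only if $\sum_k\rho_k<\infty$;*

**(3)** *some schedule wins if and only if $\sum_k\rho_k\log(1/\rho_k)<\infty$.*

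If $\rho_k\sim1/(k\log^2k)$, a player with feedback wins, while every schedule has $\liminf S_n=-\infty$. If $\rho_k\sim1/k$, some schedule tends to $+\infty$ in probability, although every strategy has $\liminf S_n=-\infty$.

### 4.2. Avoiding the paradox

Call arm $j$ *idle* if $\liminf_{x\to\infty}\varepsilon_j(x)>0$.

**Corollary 4.2.** *Adding idle arms does not affect whether some strategy wins. Symmetric arms are idle, and so are fair arms with square-integrable losses. In particular, one arbitrary fair arm together with any number of such arms gives $\liminf S_n=-\infty$ almost surely under every strategy.*

A fair coin, which is one of the two games in Parrondo's original example, is therefore of no use against independent arms.

Theorem 3.2 also contains the result of Kesten and Lawler, with moments needed only for the losses.

**Corollary 4.3** (cf. [10])**.** *Let two fair arms satisfy $E[(L^i)^{q_i}]<\infty$, where $q_i\in[1,2]$ and $q_1+q_2>3$. Then $\limsup P(S_n<0)>0$ for every schedule.*

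### 4.3. Unknown reward laws

The winning strategies above use the reward laws, which in a bandit problem are usually unknown. This knowledge cannot be replaced by learning. A *rule* is a fixed sequence of measurable maps from past rewards to arms, so it defines a strategy for every choice of laws.

**Corollary 4.4.** *For every two-armed rule there are two fair arms, with rewards at most $1$, such that some schedule wins but the rule has $P(\inf_nS_n=-\infty)\ge1/10$.*

## 5. Proofs

### 5.1. Proof of Lemma 2.1

(1) The integrand is concave in $\lambda$ and locally bounded, which gives the first claim. The difference $U_i(y)-\kappa_i(x,1/y)$ equals $E[1-e^{L^i/y};\,x<L^i\le y]$, and this integrand lies in $[1-e,0]$.

(2) For $z\ge-x$ put
$$g(z)=\frac1u-\frac1{u+z}-\frac b{u^2}\big(1-e^{-z/b}\big),\qquad g'(z)=\frac{e^{-z/b}}{u^2}\Big(\frac{e^{z/b}}{(1+z/u)^2}-1\Big).$$
The ratio in the bracket equals $1$ at $z=0$, and its logarithmic derivative is $1/b-2/(u+z)\ge0$. Hence $g'\le0$ for $z<0$ and $g'\ge0$ for $z>0$, so $g\ge g(0)=0$. Now take expectations.

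(3) Let $\tilde\Sigma_m$ be the sum with rewards below $-x$ replaced by $0$. It agrees with $\Sigma_m$ up to time $n$ outside an event of probability at most $nG_i(x)$. Since $1-\kappa_i(x,\lambda)\le e^{-\lambda d}$, the process $e^{-\lambda(\tilde\Sigma_m-md)}$ is a nonnegative supermartingale. The maximal inequality gives the bound. ∎

### 5.2. Proof of the strong criterion

*Proof of Theorem 3.1.* Clearly (2) implies (1).

**(1) implies (3).** Suppose first that some $W^i$ is nonnegative. Then $U_i$ is positive and nonincreasing. Condition (3.1) holds with $N_i(x)=I_{\{x\ge1\}}/U_i(x)$ and all other budgets zero.

Otherwise there is $\delta>0$ with $P(W^i<-\delta)\ge\delta$ for all $i$. Then, under any strategy, the exit time from a bounded interval has finite mean.

Take a strategy as in (1). For $s>0$ put
$$Y_n=s+S_n,\qquad T=\inf\{n:Y_n<0\},$$
and fix $s$ so that $p=P(T=\infty)>0$. Let $\sigma_x=\inf\{n\ge0:Y_n\notin[0,x)\}$ and define
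$$N_i(x)=E\,\#\{1\le n\le\sigma_x:\vartheta_n=i\}=\sum_{n\ge1}P\Big(n\le T,\ \vartheta_n=i,\ \max_{m<n}Y_m<x\Big). \tag{5.1}$$
These functions are finite and nondecreasing.

The reward $W^i_n$ is independent of the past, and a loss larger than the running maximum causes ruin. Therefore
$$\sum_iE[N_i(L^i)]=\sum_{n\ge1}P\Big(n\le T,\ \max_{m<n}Y_m<-Z_n\Big)\le\sum_{n\ge1}P(T=n)\le1. \tag{5.2}$$

For $x>s$ put
$$\tilde Y_n=s+\sum_{m\le n}Z_mI_{\{Z_m\ge-x\}},\qquad \Delta_x=(|Y_T|\wedge x)I_{\{T<\infty\}}.$$
A loss above $x$ forces an exit from $[0,x)$. Hence $\tilde Y_n=Y_n$ for $n<\sigma_x$, and $\tilde Y_{\sigma_x}$ is either $Y_{\sigma_x}$ or $Y_{\sigma_x-1}$. It follows that
$$\tilde Y_n\ge-\Delta_x\ \text{ for } n\le\sigma_x,\qquad \tilde Y_{\sigma_x}\ge x\ \text{ on }\{T=\infty\}. \tag{5.3}$$
Also $\Delta_x/x\to0$ boundedly as $x\to\infty$.

Summing the conditional increments of $e^{-\tilde Y_n/x}$ gives
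$$e^{-s/x}-E\big[e^{-\tilde Y_{\sigma_x}/x}\big]=E\sum_{n=1}^{\sigma_x}e^{-Y_{n-1}/x}\,U_{\vartheta_n}(x)\le\sum_iN_i(x)\,U_i(x)^+ .$$
By (5.3), the left side is at least
$$e^{-s/x}-pe^{-1}-E\big[e^{\Delta_x/x};\,T<\infty\big],$$
which tends to $p(1-e^{-1})>p/2$. So the functions $2KN_i/p$ satisfy (3.1).

**(3) implies (2).** Suppose the second condition of (3.1) holds for $x\ge x_0>0$. Let $i(x)$ be the least $i$ with $N_i(x)U_i(x)\ge1$. This is a Borel function of $x$.

Fix $y>3x_0$. An *attempt* starts from $Y_0=y$. In round $n$ its *level* is $X_n=Y_{n-1}/3$. It pulls arm $i(X_n)$ and sets $Y_n=Y_{n-1}+Z_n$. The attempt fails at the first round $\zeta$ in which either $Z_n<-X_n$ (a *crash*) or $Y_n<3x_0$. Let $\hat Y$ be $Y$ stopped at $\zeta$, with the last step omitted if it is a crash. Then $\hat Y\ge2x_0$.

Fix $b\ge0$ and let $V_n=1/(\hat Y_n+2b)$. Consider a round $n\le\zeta$ at level $x$, and put $u=3x+2b$. Lemma 2.1(2), with $x$ in place of $b$, shows that the conditional expected decrease of $V$ is at least $xU_{i(x)}(x)/u^2>0$. So $V$ is a positive supermartingale. Taking $b=0$ gives
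$$P(\hat Y_n<3x_0\text{ for some }n)\le 3x_0/y. \tag{5.4}$$

Now let $b\ge x_0$ and $i=i(b)$. In a round at level $x\le b$ with $i(x)=i$, we have $x+2b\le u\le5b$. By parts (2) and (1) of Lemma 2.1, the expected decrease of $V$ is then at least
$$\frac{\kappa_i(x,1/b)}{25b}\ge\frac{U_i(b)}{25b}\ge\frac1{25\,b\,N_i(b)} .$$
Let $\nu_i(B)$ be the expected number of rounds $n\le\zeta$ in which arm $i$ is pulled and $X_n\in B$. The total expected decrease of $V$ is at most $V_0$, so
$$\nu_i([0,b])\le\frac{25\,b\,N_i(b)}{y+2b}. \tag{5.5}$$
We have proved this when $i(b)=i$. The measure $\nu_i$ is carried by $\{x:i(x)=i\}$, and the right side is nondecreasing in $b$. By monotone convergence, (5.5) therefore holds for all $i$ and all $b\ge0$.

Since each reward is independent of the past,
$$P(\text{crash})=\sum_iE\big[\nu_i([0,L^i))\big]\le25\sum_iE\Big[\frac{L^i\,N_i(L^i)}{y+2L^i}\Big].$$
By dominated convergence this tends to $0$ as $y\to\infty$. Together with (5.4), it allows us to fix $y$ with $P(\zeta=\infty)\ge1/2$. By (5.5), almost surely only finitely many rounds of the attempt have level at most $b$, for each $b$. Hence $Y_n\to\infty$ almost surely on $\{\zeta=\infty\}$.

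After each failure, start a new attempt with the account reset to $y$. The attempts are independent and identically distributed, and each failed one changes $S_n$ by a finite amount. Almost surely some attempt lasts forever, and so $S_n\to\infty$. ∎

### 5.3. Proof of the weak criterion

*Proof of Theorem 3.2.* Clearly (2) implies (1).

**(3) implies (2).** Let $x_k=2^k$. For large $k$ choose $i_k$ with $\varepsilon_{i_k}(x_k)=\varepsilon(x_k)$. Take $A_k\to\infty$ with $A_k\varepsilon(x_k)\to0$, and set
$$n_k=\lceil A_k/U_{i_k}(x_k)\rceil,\qquad \eta_k=n_kG_{i_k}(x_k).$$
Since $U_i\le1$, we have $n_k\to\infty$ and $\eta_k\to0$. In stage $k$, pull arm $i_k$ until it has been pulled at least $n_k$ times in total. A stage may be empty.

Let $t$ be a round of stage $k+1$. Split $S_t$ into the sum $\Sigma$ of the first $n_k$ rewards of arm $i_k$ and at most $K$ further sums, one for each arm. Lemma 2.1(3), with $\lambda=1/x_k$ and $d=x_kU_{i_k}(x_k)$, gives
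$$P(\Sigma\le A_kx_k/2)\le e^{-A_k/2}+\eta_k\to0 .$$
Each further sum $\Sigma'$ consists of at most $n_l$ rewards of arm $i_l$, for some $l\le k+1$. The same lemma, with $\lambda=1/x_l$ and $d=0$, gives
$$P\big(\Sigma'\le-A_kx_k/(4K)\big)\le e^{-A_k/(8K)}+\eta_l .$$
When $l$ stays bounded, $\Sigma'$ has a bounded number of terms, and this probability tends to $0$ directly. So it tends to $0$ uniformly in $l\le k+1$. Hence $P(S_t>A_kx_k/4)\to1$.

**(1) implies (3).** Take a schedule with $P(S_n<0)\to0$, and suppose (3) fails. Then there are $A>0$ and a sequence $x\to\infty$ along which $U_i(x)\le AG_i(x)$ for all $i$. All limits below are taken along this sequence. Put
$$\xi_m=Z_m/x,\qquad\hat\xi_m=\xi_mI_{\{|\xi_m|\le1\}},\qquad\tilde\xi_m=\xi_mI_{\{\xi_m\ge-1\}},$$
$$v_t=\sum_{m\le t}\big(P(|\xi_m|>1)+\operatorname{Var}\hat\xi_m\big).$$

Fix $\eta\in(0,1/20)$ so small that $e^{8\eta-1/4}\le1-2A\eta$. The terms of $v_t$ take at most $K$ values, which are positive and tend to $0$. So we can choose $t=t(x)\to\infty$ with $\eta\le v_t\le2\eta$.

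Let $\hat S$ and $\tilde S$ be the sums of $\hat\xi_m$ and $\tilde\xi_m$ over $m\le t$. Then $\tilde S\ge\max(\hat S,S_t/x)$. Put $a=E\hat S$ and $f=\sum_{m\le t}P(\xi_m<-1)\le2\eta$. We have
$$E e^{-\tilde S}=\prod_{m\le t}\big(1-U_{\vartheta_m}(x)\big)\ge1-Af. \tag{5.6}$$
Since $e^u\le1+u+4u^2$ for $|u|\le4$, we also have
$$Ee^{-\lambda\tilde S}\le Ee^{-\lambda\hat S}\le e^{-\lambda a+8\lambda^2\eta},\qquad\lambda=1,2. \tag{5.7}$$
These bounds and the choice of $\eta$ give $a\le1/4$. Moreover $a\ge-1$ eventually, since otherwise Chebyshev's inequality gives $P(S_t<0)\ge1-4\eta$.

For large $x$ and each $m\le t$, the variable $\hat S-\hat\xi_m$ has mean at most $1/2$ and variance at most $2\eta$. So, with probability at least $1-2\eta-8\eta\ge1/2$, the variables $\xi_l$ with $l\le t$ and $l\ne m$ all lie in $[-1,1]$ and have sum at most $1$. If in addition $\xi_m<-1$, then $S_t<0$. These events are disjoint for different $m$, so
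$$f\le2P(S_t<0)\to0 .$$

By (5.6), $\liminf Ee^{-\tilde S}\ge1$. By (5.7), $e^{-\tilde S}$ is bounded in $L^2$. Since $P(\tilde S<0)\to0$, we obtain $E[e^{-\tilde S};\,\tilde S\ge0]\to1$. Thus $\tilde S\to0$ in probability. As $f\to0$, also $\sum_{m\le t}\xi_m\to0$ in probability.

We now use the degenerate convergence criterion [9, Theorem 5.15]. If the row sums of a null array of independent variables $\xi_m$ tend to $0$ in probability, then $\sum P(|\xi_m|>1)\to0$ and $\sum\operatorname{Var}\hat\xi_m\to0$. This contradicts $v_t\ge\eta$. ∎

### 5.4. Proof of the integral tests

Call $(x_k)$ a *dyadic sequence* if $2^k\le x_k<2^{k+1}$. Let $g$ be a Borel function with values in $[0,1]$. If $\int_1^\infty g\,dx/x<\infty$, then $\sum g(x_k)<\infty$ for some dyadic sequence. If the sum is finite for every dyadic sequence, then the integral is finite.

For a fair arm put
$$\mu_i(x)=E[W^i;\,W^i\ge-x]=E[L^i;\,L^i>x],\qquad h_i(x)=\frac{xG_i(x)}{\mu_i(x)},$$
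with $h_i(x)=\infty$ if $\mu_i(x)=0$. The function $\mu_i$ decreases to $0$. Write
$$\kappa_i(x,\lambda)=\lambda\mu_i(x)-Q_i(x,\lambda),\qquad Q_i(x,\lambda)=E\big[e^{-\lambda W^i}-1+\lambda W^i;\,W^i\ge-x\big].$$
Since $Q_i(x,\lambda)\ge\frac12\lambda^2E[(L^i)^2;L^i\le x]$, we have
$$U_i(x)\le\frac{\mu_i(x)}x-\frac{E[(L^i)^2;\,L^i\le x]}{2x^2},\qquad\text{and so } h_i\le\varepsilon_i. \tag{5.8}$$

**Lemma 5.1.** *Assume (3.2). Then $R_i(x)\to0$, and the following hold.*

**(1)** *For large $x$ and $0\le\lambda\le R_i(x)/2$, we have $\kappa_i(x,\lambda)\ge\lambda\mu_i(x)/3$. In particular, $\varepsilon_i(x)\le3h_i(x)$ if $xR_i(x)\ge2$.*

**(2)** *Fix an integer $j\ge1$. For large $x$ and $\lambda=2^j\max\{R_i(x),1/x\}$,*
$$-\kappa_i(x,\lambda)\ge\big((3/2)^j-1\big)\lambda\mu_i(x).$$

**(3)** *Let $N_1,\dots,N_K$ be nonnegative and nondecreasing, with $E[N_i(L^i)]<\infty$. Suppose a dyadic sequence and arms $i_k$ satisfy $x_k/\mu_{i_k}(x_k)\le N_{i_k}(x_k)$ for $k\ge k_0$. Then $\sum_{k\ge k_0}h_{i_k}(x_k)<\infty$.*

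*Proof.* The gains contribute to $Q_i(x,\lambda)$ an amount that does not depend on $x$ and is positive for $\lambda>0$. Since $\mu_i(x)\to0$, this gives $R_i(x)\to0$.

By (3.2), that amount is asymptotic to a positive multiple of $\lambda^2$ as $\lambda\to0$. The contribution of the losses is multiplied by at least $4$ when $\lambda$ is doubled. So there is $\lambda_0>0$ such that
$$Q_i(x,2\lambda)\ge3Q_i(x,\lambda)\qquad\text{for all } x \text{ and all }\lambda\le\lambda_0 .$$
If $2\lambda\le R_i(x)$, then $Q_i(x,2\lambda)\le2\lambda\mu_i(x)$, and (1) follows. For $\lambda'=\max\{R_i(x),1/x\}$ we have $Q_i(x,\lambda')\ge\lambda'\mu_i(x)$. Doubling $j$ times gives (2).

For (3), fix $i$ and $z$, and sum $x_k/\mu_i(x_k)$ over those $k\ge k_0$ with $i_k=i$ and $x_k<z$. As $\mu_i$ is nonincreasing, the sum is at most four times its last term, hence at most $4N_i(z)$. Put $z=L^i$ and take expectations. ∎

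*Proof of Theorem 3.3(1).* Assume (3.3). Choose a dyadic sequence and arms $i_k$ with $\sum_{k\ge k_0}\varepsilon_{i_k}(x_k)<\infty$. For large $k$, $i=i_k$ and $x_k<x\le4x_k$, Lemma 2.1(1) gives
$$U_i(x)\ge\frac{x_k}x\,U_i(x_k)-2G_i(x_k)\ge\frac{U_i(x_k)}8 .$$
These intervals cover a half-line. So (3.1) holds for
$$N_i(x)=\sum_{k\ge k_0:\ i_k=i,\ x_k<x}\frac8{U_i(x_k)} .$$
This direction does not use (3.2).

Conversely, assume (3.1). Given any dyadic sequence, choose $i_k$ with $N_{i_k}(x_k)U_{i_k}(x_k)\ge1$ for large $k$. By (5.8) and Lemma 5.1(3), the numbers $h_{i_k}(x_k)$ are summable. With $i=i_k$ we have $R_i(x_k)\ge1/x_k$. Hence Lemmas 2.1(1) and 5.1(1) give, for large $k$,
$$U_i(2x_k)\ge\frac{\mu_i(x_k)}{6x_k}-2G_i(x_k)\ge\frac{\mu_i(x_k)}{7x_k}.$$
Thus $\varepsilon(2x_k)\le7h_{i_k}(x_k)$, and (3.3) follows. ∎

*Proof of Theorem 3.3(2).* **Sufficiency.** Choose a dyadic sequence and arms $i_k$ such that $\varepsilon_{i_k}(x_k)+e^{-Cx_kR_{i_k}(x_k)}$ is summable over $k\ge k_0$. In block $k$, pull arm $i=i_k$ exactly $\lceil33Cx_k/\mu_i(x_k)\rceil$ times.

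By Lemma 5.1(1), for large $k$ we may apply Lemma 2.1(3) with
$$\lambda=R_i(x_k)/2,\qquad d=\mu_i(x_k)/3,\qquad s=2Cx_k .$$
Outside an event of probability at most $e^{-Cx_kR_i(x_k)}+(33C+1)h_i(x_k)$, all partial sums of the block exceed $-2Cx_k$ and its total exceeds $9Cx_k$. By the Borel–Cantelli lemma this happens in all large blocks. During block $k+1$, the fortune therefore exceeds $9Cx_k-2Cx_{k+1}\ge Cx_k$, up to a random additive constant. So the schedule wins.

**Necessity.** Take a schedule with $P(\inf S_n>-\infty)>0$. We use $s,p,T,\sigma_x,\tilde Y,\Delta_x$ and the functions (5.1) from Section 5.2. Throughout, $x$ is large.

*Step 1: choosing an arm for level $x$.* Let $t(x)$ be the supremum of those $t$ with $\sum_{m\le t}\mu_{\vartheta_m}(x)\le px/4$. For finite $t\le t(x)$, optional stopping and (5.3) give
$$xP(T=\infty,\ \sigma_x\le t)-E\Delta_x\le E\tilde Y_{\sigma_x\wedge t}\le s+px/4 .$$
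Since $E\Delta_x=o(x)$, it follows that $P(\sigma_x>t)\ge p/2$. As $\sigma_x$ is almost surely finite, $t(x)$ is finite, and
$$P(\sigma_x>t(x))\ge p/2. \tag{5.9}$$

Let $n_i$ be the number of pulls of arm $i$ up to time $t(x)$. By maximality of $t(x)$, some arm $i=i(x)$ has $n_i\mu_i(x)\ge px/(5K)$. By (5.9), $N_i(x)\ge pn_i/2$. Hence
$$x/\mu_i(x)\le10Kp^{-2}N_i(x). \tag{5.10}$$

Put $m=\lfloor px/(10K\mu_i(x))\rfloor$, so that $2m\le n_i$ and $m\mu_i(x)\ge px/(20K)$. Let $t_0$ and $t_1$ be the times of the $m$th and $2m$th pulls of arm $i$. Let $J(x)$ be the set of rounds in $(t_0,t_1]$.

*Step 2: the probability of ruin in $J(x)$.* Fix $j$ with $(3/2)^j-1\ge120K/p$, and take $\lambda$ as in Lemma 5.1(2). For $t_0\le n\le t_1$ put
$$\Sigma_n=\sum_{t_0<l\le n}Z_lI_{\{Z_l\ge-x\}},\qquad \pi_n=Ee^{-\lambda\Sigma_n}.$$
The summands are independent, and their means are nonnegative with total at most $x$. So Jensen's inequality gives $\pi_n\ge e^{-\lambda x}$.

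For $\pi_{t_1}$, use Jensen's inequality only for the other arms, and Lemma 5.1(2) for the $m$ pulls of arm $i$. Since $\lambda\mu_i(x)\to0$ and $1+u\ge e^{u/2}$ on $[0,1]$, we get
$$\pi_{t_1}\ge e^{-\lambda x}\exp\Big(\frac{60K}{p}\,\lambda m\mu_i(x)\Big)\ge e^{2\lambda x}.$$

Let $H$ be the event that $\Sigma_n\le-x$ for some $n\in J(x)$. At the first such $n$ we have $\Sigma_n\ge-2x$. Stop the martingale $e^{-\lambda\Sigma_n}/\pi_n$ at that time, or at $t_1$ if there is none. This gives
$$1\le e^{3\lambda x}P(H)+e^{-\lambda x}.$$
Since $\lambda x\ge1$, we conclude that $P(H)\ge\frac12e^{-3\lambda x}$.

The events $H$ and $\{\sigma_x>t_0\}$ are independent, and together they force $T\in J(x)$. With $C=3\cdot2^j$, (5.9) yields
$$P(T\in J(x))\ge\frac p4\exp\big(-C\max\{xR_i(x),1\}\big). \tag{5.11}$$

*Step 3: summation.* Take any dyadic sequence and put $i_k=i(x_k)$. If $i_k=i_l$ and $l\ge k+2$, then the number $m$ for $x_l$ is at least twice that for $x_k$. So $J(x_k)$ and $J(x_l)$ are disjoint. Each round thus lies in at most $2K$ of these sets, and $\sum_kP(T\in J(x_k))\le2K$.

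By (5.11), $x_kR_{i_k}(x_k)\to\infty$ and $\sum_ke^{-Cx_kR_{i_k}(x_k)}<\infty$. By (5.2), (5.10) and Lemma 5.1(3), the numbers $h_{i_k}(x_k)$ are summable. By Lemma 5.1(1), so are the numbers $\varepsilon_{i_k}(x_k)$ for large $k$. The constant $C$ does not depend on the dyadic sequence, so (3.4) holds. ∎

### 5.5. Proofs of the corollaries

*Proof of Corollary 4.1.* Here $\asymp$ denotes equality up to positive constant factors. Let $k\ge3$, $i\equiv k \bmod 2$ and $M_{k-2}\le x<M_k$. Then $\mu_i(x)=\frac432^{-k}$ and $G_i(x)\asymp2^{-k}/M_k$. Also $Q_i(x,\lambda)\ge2\lambda^22^{-k}M_{k-2}$, with a matching upper bound, up to a constant, when $\lambda\le1/M_{k-2}$. Hence
$$h_i(x)\asymp x/M_k,\qquad R_i(x)\asymp1/M_{k-2}. \tag{5.12}$$

By (5.8) and (5.12), $\varepsilon\ge c\rho_k$ on $[M_{k-1}/2,M_{k-1})$ for some $c>0$. This proves necessity in (1) and (2). It also shows that we may assume $\rho_k\to0$ from now on.

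Let $B_k$ be either a large constant or $\log(1/\rho_k)$. For large $k$, the intervals $I_k=[B_{k-1}M_{k-2},B_kM_{k-1})$ lie in $[M_{k-2},M_k)$ and tile a half-line. On $I_k$, the arm $i\equiv k$ has $xR_i(x)\ge2$, so $\varepsilon_i(x)\asymp x/M_k$. Both $\sup_{I_k}\varepsilon_i$ and $\int_{I_k}\varepsilon_i\,dx/x$ are therefore $O(B_k\rho_k)$. With $B_k$ constant, this proves sufficiency in (1) and (2).

With $B_k=\log(1/\rho_k)$ and $C$ large, we also have
$$\int_{I_k}e^{-CxR_i(x)}\frac{dx}x\le e^{-B_{k-1}}=\rho_{k-1}.$$
This proves sufficiency in (3).

Finally, fix $C$. At $x=uM_{k-1}\in[M_{k-1},M_k)$, (5.12) shows that the minimum in (3.4) is at least $\min\{cu\rho_k,e^{-C'u}\}$, for some constants $c,C'>0$. For large $k$ and $1\le u\le\log(1/\rho_k)/(2C')$, the first term is the smaller one. So this interval contributes at least a constant times $\rho_k\log(1/\rho_k)$. This proves necessity in (3). ∎

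*Proof of Corollary 4.2.* Let arm $j$ be idle, so that $U_j\le AG_j$ eventually, for some $A$. If $N_j$ is nondecreasing and $E[N_j(L^j)]<\infty$, then
$$N_j(x)U_j(x)\le A\,E[N_j(L^j);\,L^j>x]\to0 .$$
So arm $j$ plays no part in (3.1).

For a symmetric arm, the rewards in $[-x,x]$ contribute $E[1-\cosh(W^j/x);|W^j|\le x]\le0$ to $U_j(x)$. Hence $U_j(x)\le P(W^j>x)=G_j(x)$. For a fair arm with $E[(L^j)^2]<\infty$ we have $x\mu_j(x)\to0$, so (5.8) gives $U_j(x)<0$ for large $x$.

The last claim follows from Theorem 3.1, because a single fair arm does not win [3]. ∎

*Proof of Corollary 4.3.* Put
$$H_i(x)=E[L^i(L^i\wedge x)]=E[(L^i)^2;\,L^i\le x]+x\mu_i(x).$$
These functions are positive and nondecreasing, and $H=H_1H_2$ is $O(x^{4-q_1-q_2})$.

Let $A>1$ and suppose $\varepsilon_i(x)\le1/(2A)$. By (5.8), $H_i(x)\le3x\mu_i(x)$ and $\mu_i(Ax)\ge\mu_i(x)-AxG_i(x)\ge\mu_i(x)/2$. Hence $H_i(Ax)\ge AH_i(x)/6$.

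If $\varepsilon(x)\to0$, then for each $A$ we get $H(Ax)\ge AH(x)/6$ for all large $x$. This forces $H(x)\ge x^{1-o(1)}$, which contradicts $q_1+q_2>3$. Now apply Theorem 3.2. ∎

*Proof of Corollary 4.4.* We build a sequence of pairs of finitely supported laws with positive means. At the start, both arms pay $1$ with probability $2/3$ and $-1$ otherwise.

At step $k$, let $d_1,d_2$ be the current means, and take $M=M_k$ large. Run the rule until some arm $j$ has been pulled $\lceil M/(3d_j)\rceil$ times. This takes at most a deterministic number $t_k$ of rounds. If $3\mid k$, let $j_k$ be an arm that reaches its quota first with probability at least $1/2$. Otherwise let $j_k\in\{1,2\}$ be the residue of $k$ modulo $3$.

Modify arm $j=j_k$ by replacing each reward with $-M$, independently, with probability
$$q_k=\frac{d_j-1/M}{M+d_j}\le\frac1M .$$
Its new mean is $1/M$.

Suppose $3\mid k$. By the law of large numbers, the unmodified fortune stays below $3M/4$ throughout the run, with probability tending to one as $M\to\infty$. The replacements are independent of the unmodified run, and the two runs agree until the first replacement. So the modified fortune falls below $-M/4$ by time $t_k$ with probability at least $\frac12(1-e^{-1/3})-o(1)$. This exceeds $1/8$ for large $M$.

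Let the $M_k$ grow so fast that $t_k\sum_{l>k}q_l\le1/40$ for every $k$. The laws then converge in total variation. For the limiting arms, $P(\inf S_n\le-M_k/4)\ge1/10$ whenever $3\mid k$. Hence $P(\inf S_n=-\infty)\ge1/10$.

For $M_k\le x<M_{k+1}$, a limiting arm conditioned on $W\ge-x$ has the law obtained after step $k$. Each arm is modified infinitely often, so its truncated means tend to $0$. Both limiting arms are therefore fair.

It remains to check (3.4). Let $j\ne j_k$ and $M_{k-1}\le x<M_{k+1}$. Then $R_j(x)$ and $\mu_j(x)$ are bounded below by positive numbers fixed before step $k$, while $G_j(x)\le2/M_{k+1}$. Use this arm on $[\sqrt{M_k},\sqrt{M_{k+1}})$. By Lemma 5.1(1), that interval contributes at most $2^{-k}$ to (3.4) with $C=1$, for large $k$, provided the $M_k$ grow fast enough. By Theorem 3.3, some schedule wins. ∎

## References

[1] S. Asmussen and H. Albrecher. *Ruin Probabilities*, 2nd ed. World Scientific, 2010.

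[2] Z. Chen, S. Feng and G. Zhang. Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442, 2022.

[3] K. L. Chung and W. H. J. Fuchs. On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* 6 (1951).

[4] R. Durrett, H. Kesten and G. Lawler. Making money from fair games. In *Random Walks, Brownian Motion, and Interacting Particle Systems*, 255–267. Birkhäuser, 1991.

[5] K. B. Erickson. The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* 185 (1973), 371–381.

[6] S. N. Ethier and J. Lee. A Markovian slot machine and Parrondo's paradox. *Ann. Appl. Probab.* 20 (2010), 1098–1125.

[7] N. Georgiou, M. V. Menshikov, D. Petritis and A. R. Wade. Markov chains with heavy-tailed increments and asymptotically zero drift. arXiv:1806.07166, 2018.

[8] G. P. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature* 402 (1999), 864.

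[9] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[10] H. Kesten and G. F. Lawler. A necessary condition for making money from fair games. *Ann. Probab.* 20 (1992), 855–882.

[11] H. Kesten and R. A. Maller. Infinite limits and infinite limit points of random walks and trimmed sums. *Ann. Probab.* 22 (1994), 1473–1513.

[12] M. V. Menshikov, D. Petritis and A. R. Wade. Heavy-tailed random walks on complexes of half-lines. arXiv:1610.00881, 2016.

[13] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica* 32 (1964), 122–136.

[14] O. Raimond and B. Schapira. Random walks with occasionally modified transition probabilities. arXiv:0911.3886, 2009.

[15] H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58 (1952), 527–535.

[16] B. A. Rogozin and S. G. Foss. Recurrency of an oscillating random walk. *Theory Probab. Appl.* 23 (1978), 155–162.
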